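# The Price of Individual Fairness in Auctions with Arbitrary Feasibility Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An ad auction is *value stable* if users who receive multiplicatively close bids see each ad with additively close probabilities. Chawla and Jagadeesan showed that this form of individual fairness costs only a constant factor in social welfare when a single slot is for sale. We determine its worst-case cost, up to logarithmic factors, when the platform faces an arbitrary downward-closed constraint on which ads may appear together.

With $k$ advertisers, the optimal guarantee is a $\tilde\Theta(k^{-1/4})$ fraction of the unconstrained welfare. A truthful, prior-free auction achieves this fraction under every constraint. Under some constraints, no value-stable rule does better, truthful or not. We also determine how the guarantee depends on the number of slots and on the strength of the fairness requirement. In contrast, the optimal single-slot constant extends to every polymatroid, and a quarter of it is achievable in position auctions with any fixed matrix of click-through rates.

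## 1 Introduction

An auction can treat two similar users very differently even when every advertiser bids almost the same amount on both. Individual fairness [8, 9] forbids this. For ad auctions, Chawla and Jagadeesan [4], building on [3], formulate the requirement as *value stability*. If no value changes by more than a factor $\lambda$, then no advertiser's allocation may change by more than $f_\ell(\lambda)=1-\lambda^{-2\ell}$. A smaller $\ell$ gives a stronger guarantee. For one slot, their Inverse Proportional Allocation (IPA) is truthful and value stable, and obtains the fraction
$$\alpha_\ell=\min_{r\in[0,1]}\,(1-r^\ell+r^{\ell+1})$$
of the optimal welfare. This is best possible as the number of advertisers grows. Chawla, Rezvan and Sauerberg [5] obtain the same constant for position auctions with separable click-through rates.

In both settings, ads compete only for a common supply of positions. A platform may also have to separate rival brands, respect a layout, or show only slates that its retrieval system can return. Ads can then be complements. Small changes in many bids add up, and they can make an entirely different slate optimal.

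**We ask how much welfare individual fairness can cost under an arbitrary feasibility constraint.** Truthfulness alone costs nothing here, by VCG. With fairness, showing one ad chosen by IPA guarantees $\alpha_\ell/k$. To our knowledge, earlier work did not rule out a constant guarantee for all constraints.

### 1.1 Our contributions

**The price of value stability.** The loss is polynomial, and its exponent is $1/4$.

**Theorem 1 (Informal).** *Fix $\ell>0$. Every downward-closed environment with $k$ advertisers has a truthful, value-stable auction with approximation ratio $\Omega(k^{-1/4}/\sqrt{\log k})$. In some environments, every value-stable allocation rule has ratio $O(k^{-1/4}\log k)$.*

The same techniques give the whole tradeoff.

**Theorem 2 (Informal).** *For $k$ advertisers, $m$ slots and any $\ell>0$, the best ratio achievable in all environments is, up to powers of $\log k$,*
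$$\frac1k+\min\Big\{1,\ \ell,\ \max\big\{(\ell^2/k)^{1/4},\ (\ell^2/m)^{1/3}\big\}\Big\}.$$

**Designing the auction.** Suppose that we aim for ratio $p$. A lottery that ignores the bids already serves all but $pk$ members of the optimal slate with probability at least $p$. Sampling advertisers at rate $p$ leaves about $t=p^2k$ of the other members. We recover their value with a concave program whose sensitivity to the bids is about $\sqrt t$. An advertiser is affected by this program only when sampled, so the overall sensitivity is about $p\sqrt t=p^2\sqrt k$. This is constant at $p=k^{-1/4}$.

**The impossibility result.** We give the ads nearly orthogonal feature vectors, and allow the slates that a linear query can retrieve. Some valuable ads lie in one hidden slate. Others are decoys, few of which fit in any slate. A member of the hidden slate can be turned into a decoy without changing its value, and with only a small change in each of the other values. A stable rule must therefore serve it about as rarely as it serves the decoys.

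### 1.2 Further extensions

**Structured environments.** IPA extends to every polymatroid with its stability and its ratio $\alpha_\ell$ unchanged. From this we derive ratio $\alpha_\ell/4$ for position auctions with arbitrary fixed click-through rates, where an allocation is a click probability. For any environment with $m$ slots and fixed $\ell$, we also obtain ratio $\Omega(m^{-1/2})$ with no dependence on $k$.

**Total-variation fairness.** If the entire distribution over slates must be stable, the ratio can drop to $O(k^{-1/3})$, even for a partition matroid. The two notions of fairness compared in [4] are thus polynomially far apart once there are many slots.

### 1.3 Other related work

The closest results are those of [3, 4, 5]. Epasto et al. [10] prove optimal tradeoffs between approximation and smoothness for choosing a single option. Kumabe and Yoshida [14] and Liu et al. [15] design Lipschitz algorithms for combinatorial problems, in part by regularizing linear programs. They measure input changes in $\ell_1$. Value stability instead allows all weights to move at once, and it protects each output coordinate separately.

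Several of our tools are established ones. We obtain truthfulness by optimizing over a fixed range of lotteries [6], with a concave objective as in convex rounding [7]. Our bid-independent lottery is the proportionally fair allocation [13]. Sampling is a standard way to amplify differential privacy [12]. The program in Section 6.1 and its welfare analysis are due to Johari and Tsitsiklis [11] for a single resource and $\ell=1$. Section 6.3 uses the threshold argument behind the isolation lemma [16]. Section 7 follows the style of fingerprinting lower bounds [2, 19].

### 1.4 Outline for the rest of the paper

Section 2 gives the model. Section 3 describes the auction and states the main results. Section 4 analyzes the auction, and Section 5 proves that it is near-optimal. Sections 6 and 7 contain the extensions.

## 2 Constrained ad auctions and value stability

There are $k\ge8$ advertisers, and we write $\Lambda=\ln k>2$. An *environment* is a compact convex set $P\subseteq[0,1]^k$ that is downward closed: $0\le y\le x\in P$ implies $y\in P$. The main example comes from a family of feasible slates that is closed under taking subsets. There $P$ is the convex hull of the slates' indicator vectors, and $x_i$ is the probability that ad $i$ is shown.

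An *allocation rule* maps each value vector $v\in\mathbb R_{\ge0}^k$ to a point $x(v)\in P$. It has *ratio* $\alpha$ if $v\cdot x(v)\ge\alpha\,\mathrm{OPT}(v)$ for all $v$, where $\mathrm{OPT}(v)=\max_{x\in P}v\cdot x$.

**Value stability.** For vectors with the same support, let
$$\rho(v,v')=\max_{i:\,v_i>0}|\ln v_i-\ln v'_i|,$$
with $\rho(0,0)=0$. If the supports differ, let $\rho(v,v')=\infty$.

**Definition 3** ([4]). A rule is *$f_\ell$-stable* if $\|x(v)-x(v')\|_\infty\le1-e^{-2\ell\rho(v,v')}$ for all $v,v'$.

We call a rule *$L$-Lipschitz* if $\|x(v)-x(v')\|_\infty\le L\rho(v,v')$ for all $v,v'$. The inequalities $\frac12\min\{1,u\}\le1-e^{-u}\le u$ for $u\ge0$ give the following.

**Fact 4.** *An $f_\ell$-stable rule is $2\ell$-Lipschitz. If $z$ is a $2\ell$-Lipschitz rule and $b\in P$ is fixed, then $(b+z)/2$ is $f_\ell$-stable.*

**Truthfulness.** A rule can be implemented truthfully in expectation if and only if each $x_i$ is nondecreasing in $v_i$. A rule is *maximal in range* if $v\cdot x(v)\ge v\cdot x(v')$ for all $v,v'$. Such a rule is truthful with VCG payments, even if a bidder owns several ads and has a separate private value for each [6].

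**Normalization.** Except in Sections 6.1 and 6.2, we assume that $P$ contains every unit vector $e_i$. To reduce to this case, delete the advertisers who cannot be served, and divide coordinate $i$ by $c_i=\max_{x\in P}x_i\le1$. Run a rule for the rescaled environment on the values $c_iv_i$, and multiply its $i$th output by $c_i$. This preserves the ratio, stability and truthfulness.

A normalized environment has *$m$ slots* if $\|x\|_1\le m$ for all $x\in P$. Here $m\in[k]$ is an integer, and $m=k$ is no restriction. All constants in asymptotic notation below are absolute.

## 3 The Sampled Concave Allocation algorithm and our results

For $y\ge0$, let $\|y\|_P=\min\{c\ge0:y\in cP\}$. Given $t\ge1$, define
$$N(y)=\|y\|_P+\frac{\|y\|_1}{t},\qquad Q=\{y\ge0:N(y)\le1\}\subseteq P.$$
The function $\|\cdot\|_P$ is convex, positively homogeneous and nondecreasing. The second term of $N$ charges for every unit of allocation. It keeps an ad of negligible value from receiving a large allocation that is controlled entirely by other ads' bids.

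Let $\gamma=1/\Lambda<1/2$. For $v\ne0$, the *concave allocation with capacity $t$* is
$$z_i(v)=\frac{y_i(v)^{1-\gamma}}{2e},\qquad\text{where}\quad y(v)=\operatorname*{argmax}_{y\in Q}\ \sum_i v_i\,y_i^{1-\gamma}.\tag{1}$$
We set $z(0)=0$. For $R\subseteq[k]$, let $v_R$ be $v$ with the coordinates outside $R$ set to zero.

**Algorithm (Sampled Concave Allocation with rate $p\in(0,1]$).**

1. Let $b$ maximize $\sum_i\ln b_i$ over $P$. With probability $1/2$, allocate $b$.
2. Otherwise, include each advertiser in $R$ independently with probability $p$. Allocate $z(v_R)$, using capacity $t=1+p\min\{pk,m\}$.

**Theorem 5.** *Consider any environment with $m$ slots and any $\ell>0$, and let*
$$p=\min\left\{1,\ \frac\ell\Lambda,\ \max\left\{\Big(\frac{\ell^2}{k\Lambda^2}\Big)^{1/4},\Big(\frac{\ell^2}{m\Lambda^2}\Big)^{1/3}\right\}\right\}.$$
*Sampled Concave Allocation with rate $p$ is maximal in range, is $f_\ell$-stable, and has ratio $p/(8e)$.*

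**Theorem 6.** *For every $k\ge8$ and $\ell\ge\Lambda^2/\sqrt k$, there is a downward-closed family of slates for which every $f_\ell$-stable rule has ratio $O(\Lambda(\ell^2/k)^{1/4})$.*

These two results give Theorem 1. To state Theorem 2 formally, let
$$\beta=\max\{(\ell^2/k)^{1/4},(\ell^2/m)^{1/3}\},\qquad \Gamma=\frac1k+\min\{1,\ell,\beta\}.$$

**Theorem 7.** *Let $k\ge8$, $m\in[k]$ and $\ell>0$. Every environment with $m$ slots has a maximal-in-range, $f_\ell$-stable rule with ratio $\Omega(\Gamma/\Lambda)$. For some family of slates of size at most $m$, every $f_\ell$-stable rule has ratio $O(\Lambda^4\Gamma)$.*

Theorem 5 is proved in Section 4, and Theorems 6 and 7 in Section 5.

## 4 An analysis of Sampled Concave Allocation

We use one lemma for each component of the algorithm.

**Lemma 8.** *The concave allocation is a well-defined, maximal-in-range allocation rule. It is $\Lambda\sqrt t$-Lipschitz, and $z_i(v)=0$ whenever $v_i=0$. With $c=1/(2e)$, it satisfies*
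$$v\cdot z(v)\ge c\,\frac{v\cdot x}{1+\|x\|_1/t}\qquad\text{for all }v\text{ and all }x\in P.\tag{2}$$

**Lemma 9.** *Let $z$ be an $L$-Lipschitz rule with $z_i(v)=0$ whenever $v_i=0$. Suppose that it satisfies (2) for some $c>0$ and $t=1+ps$. Let $\bar z(v)=\mathbb E_R\,z(v_R)$, where $R$ is sampled at rate $p$. Then $\bar z$ is $pL$-Lipschitz, and*
$$v\cdot\bar z(v)\ge\frac{cp}{2}\,v\cdot x\qquad\text{for all }x\in P\text{ with }\|x\|_1\le s.$$
*If $z$ is truthful, or maximal in range, then so is $\bar z$.*

**Lemma 10.** *For every $x\in P$, at most $pk$ advertisers have $b_i<px_i$.*

*Proof of Theorem 5.* Let $s=\min\{pk,m\}$. The allocation rule is $(b+\bar z)/2$, which is maximal in range by Lemmas 8 and 9. The choice of $p$ gives $p\Lambda\le\ell$ and $p\Lambda\sqrt{ps}\le\ell$. The Lipschitz constant of $\bar z$ is therefore at most $p\Lambda\sqrt{1+ps}\le2\ell$, and Fact 4 gives stability.

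Let $x^*$ attain $\mathrm{OPT}(v)$, and let $T=\{i:b_i<px_i^*\}$. Lemma 10 gives $\|x^*_T\|_1\le s$. By Lemma 9,
$$v\cdot b+v\cdot\bar z(v)\ \ge\ p\sum_{i\notin T}v_ix_i^*+\frac p{4e}\sum_{i\in T}v_ix_i^*\ \ge\ \frac p{4e}\,\mathrm{OPT}(v).\qquad∎$$

We now prove the three lemmas.

*Proof of Lemma 8.* **The maximizer.** Let $v\neq0$, and let $y$ be a maximizer in (1). If $v_i=0<y_i$, then setting $y_i$ to zero lowers $N$, and scaling up improves the objective. If $y_i=0<v_i$, then mixing in an $\varepsilon$ fraction of $e_i/N(e_i)$ gains order $\varepsilon^{1-\gamma}$ and loses $O(\varepsilon)$. So $y$ has the same support as $v$, and it is unique by strict concavity on that support.

**Feasibility, truthfulness and welfare.** Since $k^\gamma=e$, considering the cases $y_i\ge1/k$ and $y_i<1/k$ shows that $y_i^{1-\gamma}\le e(y_i+1/k)$. Thus $z(v)$ is dominated by the average of $y$ and $(1/k,\dots,1/k)$, both of which lie in $P$. The rule is maximal in range because $Q$ does not depend on $v$. For $x\in P$, the vector $x/(1+\|x\|_1/t)$ lies in $Q$. Together with $a^{1-\gamma}\ge a$ for $a\in[0,1]$, this gives (2).

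**Marginal values.** From now on we consider only coordinates in the support of $v$. Let $W$ be the optimal value in (1), and put $u_i=v_iy_i^{-\gamma}/W$. First-order optimality and homogeneity give
$$u\cdot y=1,\qquad u\cdot\tilde y\le N(\tilde y)\quad\text{for all }\tilde y\ge0.\tag{3}$$
Take $\tilde y=y-y_ie_i$. Then $1-u_iy_i\le N(\tilde y)\le1-y_i/t$, so
$$u_i\ge1/t.\tag{4}$$

**Stability.** Let $\rho=\rho(v,v')<\infty$, and define $y',W',u'$ from $v'$. Put $\delta_i=\ln(y_i'/y_i)$. Since $|\ln(W'/W)|\le\rho$, we have
$$\ln(u_i'/u_i)=\eta_i-\gamma\delta_i\qquad\text{with }|\eta_i|\le2\rho.$$
Let $\bar y_i=\int_0^1y_i^{1-\tau}(y_i')^\tau\,d\tau$ be the logarithmic mean of $y_i$ and $y'_i$, and define $\bar u_i$ likewise. Then
$$y_i'-y_i=\bar y_i\delta_i,\qquad u_i'-u_i=\bar u_i(\eta_i-\gamma\delta_i).$$
Set $w_i=\bar u_i\bar y_i$. The logarithmic mean is at most the arithmetic mean, so (3) yields
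$$\sum_iw_i\le\tfrac14(u+u')\cdot(y+y')\le1.$$
It also yields
$$\sum_iw_i(\eta_i-\gamma\delta_i)\delta_i=(u'-u)\cdot(y'-y)=2-u'\cdot y-u\cdot y'\ge0.$$
By Cauchy–Schwarz,
$$\gamma\sum_iw_i\delta_i^2\le2\rho\sum_iw_i|\delta_i|\le2\rho\Big(\sum_iw_i\delta_i^2\Big)^{1/2}.$$
Hence $\sum_iw_i\delta_i^2\le(2\Lambda\rho)^2$. By (4), $\bar u_i\ge1/t$, and so $|\delta_i|\sqrt{\bar y_i}\le2\Lambda\sqrt t\,\rho$ for every $i$. Finally, $y_i,y_i'\le1$ and $1-\gamma\ge1/2$, so Jensen's inequality gives
$$\big|(y_i')^{1-\gamma}-y_i^{1-\gamma}\big|=(1-\gamma)|\delta_i|\int_0^1\big(y_i^{1-\tau}(y_i')^\tau\big)^{1-\gamma}d\tau\le|\delta_i|\sqrt{\bar y_i}.$$
Dividing by $2e$ completes the proof. ∎

*Proof of Lemma 9.* For every $R$ we have $\rho(v_R,v'_R)\le\rho(v,v')$. Moreover, $z_i(v_R)=z_i(v_R')=0$ unless $i\in R$. Thus $\bar z$ is $pL$-Lipschitz.

If $\|x\|_1\le s$, then $\mathbb E[\|x_R\|_1\mid i\in R]\le1+ps=t$. Applying (2) to $v_R$ and $x_R$, and then Jensen's inequality,
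$$v\cdot\bar z(v)\ge c\sum_i p\,v_ix_i\,\mathbb E\left[\frac1{1+\|x_R\|_1/t}\,\middle|\,i\in R\right]\ge\frac{cp}2\,v\cdot x.$$
For fixed $R$, the rule $v\mapsto z(v_R)$ inherits monotonicity from $z$. It also inherits maximality in range, since $v\cdot z(v'_R)=v_R\cdot z(v'_R)$. Averaging preserves both properties. ∎

*Proof of Lemma 10.* The vector $b$ is strictly positive, and its optimality gives $\sum_i(x_i-b_i)/b_i\le0$. So $\sum_ix_i/b_i\le k$, and at most $pk$ terms exceed $1/p$. ∎

## 5 Near-optimality of Sampled Concave Allocation

Theorems 6 and 7 follow from one construction. It makes no use of incentives.

**Lemma 11.** *Let $n\le k$ be an integer and let $p\in(0,1/2]$, with $p\sqrt n\ge\Lambda^2$. There is a downward-closed family of slates of size at most $\lceil pn\rceil$ for which every $L$-Lipschitz rule has ratio*
$$O\left(p+\frac{L\Lambda^2}{p\sqrt n}\right).$$

*Proof of Theorem 6.* Take $n=k$, $L=2\ell$ and $p=\Lambda(\ell^2/k)^{1/4}$. If $p>1/2$, there is nothing to prove. Otherwise Lemma 11 applies, because $p\sqrt k=\Lambda(\ell^2k)^{1/4}\ge\Lambda^2$. Its second term equals $2p$. ∎

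*Proof of Theorem 7.* The rate in Theorem 5 is at least $\min\{1,\ell,\beta\}/\Lambda$, and the constant rule $(1/k,\dots,1/k)$ has ratio $1/k$. The better of the two rules proves the first claim. For the second we consider two cases.

**Case 1: $\ell\le\beta$.** We use a single slot, as in [3, 4]. When all values are $1$, some advertiser has $x_i\le1/k$. Raising that value to $k$ leaves $x_i\le1/k+2\ell\Lambda$. The ratio is thus at most $\min\{1,2/k+2\ell\Lambda\}=O(\Lambda\Gamma)$.

**Case 2: $\ell>\beta$.** Let $p=2\Lambda^4\beta$. We may assume that $p\le1/2$, since the claim is trivial otherwise. Let $n=\min\{k,\lfloor m/p\rfloor\}$, so that $\lceil pn\rceil\le m$. By the definition of $\beta$,
$$p\sqrt n\ge\min\{p\sqrt k,\sqrt{pm/2}\}\ge\Lambda^2\min\{\beta\sqrt k,\sqrt{\beta m}\}\ge\Lambda^2\ell/\beta\ge\Lambda^2.$$
Lemma 11 bounds the ratio by $O(p+\beta)=O(\Lambda^4\Gamma)$. ∎

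### 5.1 The environment

The hypotheses of Lemma 11 imply $p^2n\ge\Lambda^4$ and $\ln(1/p)\le\Lambda/2$. Set
$$s=\lceil pn\rceil,\qquad d=\Big\lceil\frac{p^2n}\Lambda\Big\rceil,\qquad\kappa=2\sqrt{\frac\Lambda d}\le\frac{2\Lambda}{p\sqrt n}\le\frac2\Lambda<1.$$
Fix unit vectors $a_1,\dots,a_n\in\mathbb R^d$ with $|a_i\cdot a_j|\le\kappa$ for $i\ne j$. To see that they exist, draw them uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, each of the fewer than $k^2/2$ pairs fails with probability at most $2e^{-d\kappa^2/2}=2/k^2$.

Let $\mathcal H$ consist of the sets $\{i\in[n]:a_i\cdot\xi\ge c\}$, for $\xi\in\mathbb R^d$ and $c\in\mathbb R$, that have at most $s$ elements. It contains every singleton in $[n]$. The feasible slates are the subsets of members of $\mathcal H$. Each of the other $k-n$ advertisers may be shown alone, and will always have value zero.

Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. The Sauer–Shelah lemma gives $|\mathcal H|\le(n+1)^{d+1}$, so
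$$\ln|\mathcal H|\le2(d+1)\Lambda\le2p^2n+4\Lambda\le3p^2n.\tag{5}$$

### 5.2 The values

Let $\varphi$ and $\bar\Phi$ be the density and upper tail of a standard Gaussian. We use two known facts.

- The hazard rate $\varphi(z)/\bar\Phi(z)$ is increasing, and it is at most $z+1$ for $z\ge0$ [1].
- If $g,g'$ are jointly Gaussian and standard, with correlation in $[-\kappa,\kappa]$, then $\Pr[g\ge z,\,g'\ge z]\le\bar\Phi(z)^{2/(1+\kappa)}$. This is Gaussian hypercontractivity applied to indicators [18, Section 11.1].

Define $\theta\ge0$ by $\bar\Phi(\theta)=p$. Then $\theta^2\le2\ln(1/p)\le\Lambda$. Let
$$\psi(z)=\min\big\{1,\ (p/\bar\Phi(z))^2\big\}.$$
We have $\psi(z)=1$ for $z\ge\theta$. By the first fact, $\ln\psi$ is $2(\theta+1)$-Lipschitz on $\mathbb R$.

Let $g,h$ be independent standard Gaussians. Since $\bar\Phi(h)$ is uniform on $[0,1]$, we have $\mathbb E\psi(h)=2p-p^2\le2p$. Also $\mathbb E(|h|-\theta)_+=2(\varphi(\theta)-\theta p)\le2p$. Therefore
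$$\mathbb E\big[\psi(h)|g-h|\big]\le(\mathbb E|g|+\theta)\,\mathbb E\psi(h)+\mathbb E(|h|-\theta)_+\le2p(\theta+2).\tag{6}$$

Now draw a standard Gaussian vector $\xi\in\mathbb R^d$ and independent standard Gaussians $h_1,\dots,h_n$. Put
$$g_i=a_i\cdot\xi,\qquad v_i=\psi(g_i)+\psi(h_i).$$
We call $\psi(g_i)$ the *hidden value* and $\psi(h_i)$ the *decoy value* of ad $i$.

### 5.3 Proof of Lemma 11

Let $x$ be an $L$-Lipschitz rule.

**Step 1: the optimum is large.** Let $Z$ be the number of indices with $g_i\ge\theta$. The $g_i$ are almost surely distinct, so the indices of the $s$ largest form a member of $\mathcal H$. Thus $\mathrm{OPT}(v)\ge\min\{Z,s\}$.

We have $\mathbb EZ=pn\ge1$. For $i\ne j$, hypercontractivity gives
$$\Pr[g_i\ge\theta,\,g_j\ge\theta]\le p^{2-2\kappa}\le e^2p^2.$$
Hence $\mathbb EZ^2\le9(pn)^2$. The Paley–Zygmund inequality gives $\Pr[Z\ge pn/2]\ge1/36$, and so
$$\mathbb E\,\mathrm{OPT}(v)\ge pn/72.\tag{7}$$

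**Step 2: no slate has much decoy value.** Let $Y=\max_{H\in\mathcal H}\sum_{i\in H}\psi(h_i)$. Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb Ee^Y\le|\mathcal H|(1+4p)^s$. The allocation $x(v)$ is a mixture of feasible slates. By Jensen's inequality, (5) and $s\le2pn$,
$$\mathbb E\sum_{i\le n}\psi(h_i)x_i(v)\le\mathbb EY\le\ln|\mathcal H|+4ps\le11p^2n.\tag{8}$$

**Step 3: the rule collects little more hidden value than decoy value.** Fix $i$, and write $\xi=g_ia_i+\xi^\perp$. The variables $g_i$, $h_i$, $\xi^\perp$ and $(h_j)_{j\ne i}$ are independent, and $g_i$ and $h_i$ have the same law. Exchanging $g_i$ and $h_i$ therefore preserves the joint distribution.

Let $v^{(i)}$ be the value vector after this exchange. Its $i$th coordinate is still $v_i$. For $j\ne i$, the variable $h_j$ is unchanged and $g_j$ moves by $(h_i-g_i)\,a_i\cdot a_j$. Thus
$$\rho(v,v^{(i)})\le2(\theta+1)\,\kappa\,|g_i-h_i|.$$
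Using the exchange, then the Lipschitz property and (6),
$$\mathbb E[\psi(g_i)x_i(v)]=\mathbb E[\psi(h_i)x_i(v^{(i)})]\le\mathbb E[\psi(h_i)x_i(v)]+4L\kappa p(\theta+2)^2.$$
Since $(\theta+2)^2\le2\theta^2+8\le6\Lambda$, the last term is at most $48L\Lambda^2/\sqrt n$. Summing over $i$ and applying (8), we obtain
$$\mathbb E[v\cdot x(v)]\le22p^2n+48L\Lambda^2\sqrt n.$$
A rule with ratio $\alpha$ has expected welfare at least $\alpha\,\mathbb E\,\mathrm{OPT}(v)$. Comparing with (7) proves the lemma. ∎

## 6 Guarantees independent of the number of advertisers

### 6.1 Inverse proportionality on polymatroids

A *polymatroid* is a set of the form $\{x\ge0:\sum_{i\in S}x_i\le F(S)\text{ for all }S\}$, where $F$ is monotone and submodular with $F(\emptyset)=0$. Every matroid constraint gives one. Its *bases* are its maximal points.

We use the exchange property of bases [17, Section 4.8]. If $x,x'$ are bases and $x_i>x_i'$, then there are $j$ with $x_j<x_j'$ and $\varepsilon>0$ such that $x-\varepsilon(e_i-e_j)$ and $x'+\varepsilon(e_i-e_j)$ are bases.

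Delete the advertisers of value zero, and let
$$x(v)=\operatorname*{argmax}_{x\in P}\ \sum_iv_i\int_0^{x_i}(1-\tau)^{1/\ell}\,d\tau.\tag{9}$$
For one slot, the optimality conditions make $1-x_i$ proportional to $v_i^{-\ell}$ on the support of $x$. So (9) extends IPA.

**Theorem 12.** *On every polymatroid $P\subseteq[0,1]^k$, rule (9) is truthful, is $f_\ell$-stable, and has ratio $\alpha_\ell$. Moreover, if some values are raised by a common factor, none of the corresponding allocations decreases.*

*Proof.* The objective is strictly concave and strictly increasing, so its maximizer is unique and is a base. Let $v,v'$ have the same support, with allocations $x,x'$. The gradients at these points are $u_i=v_i(1-x_i)^{1/\ell}$ and $u'_i=v'_i(1-x'_i)^{1/\ell}$. Let $\sigma=\max_jv_j'/v_j$. We claim that
$$1-x_i'\le(\sigma v_i/v_i')^\ell\,(1-x_i).\tag{10}$$
This is immediate if $x_i\le x_i'$. Otherwise, take $j$ from the exchange property. Optimality gives $u_j\le u_i$ and $u_i'\le u_j'$, while $x_j'>x_j$ gives $u_j'\le\sigma u_j$. Hence $u_i'\le\sigma u_i$, which is (10).

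If $v_i'/v_i=\sigma$, then (10) says that $x_i'\ge x_i$. This proves the last claim. It also proves monotonicity, since a zero value receives nothing. With $\lambda=e^{\rho(v,v')}$, we have $\sigma v_i/v_i'\le\lambda^2$. So (10) gives
$$x_i-x_i'\le(1-\lambda^{-2\ell})(1-x_i')\le f_\ell(\lambda),$$
and stability follows by symmetry.

For welfare, let $r_i=(1-x_i)^{1/\ell}$, and let $x^*$ attain $\mathrm{OPT}(v)$. Optimality gives $u\cdot x\ge u\cdot x^*$. Since $x^*_i\le1$,
$$v\cdot x=\sum_iv_i(1-r_i)(1-r_i^\ell)+u\cdot x\ge\sum_iv_ix_i^*(1-r_i^\ell+r_i^{\ell+1})\ge\alpha_\ell\,\mathrm{OPT}(v).\qquad∎$$

The constant cannot be improved, as it is already optimal for one slot [4].

### 6.2 Non-separable click-through rates

Suppose that ad $i$ is clicked in position $j$ with a known probability $c_{ij}$, and that $v_i$ is a value per click. The platform draws a matching of ads to positions. The environment $P$ consists of the achievable vectors of click probabilities. It is downward closed, because an ad can be withheld at random.

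**Theorem 13.** *For every matrix $(c_{ij})$, this environment has a truthful, $f_\ell$-stable rule with ratio $\alpha_\ell/4$.*

Unlike the result of [5], this needs no separability. On the other hand, it concerns total click probabilities under a fixed matrix, whereas [5] also obtains stability position by position.

*Proof.* Choose $J\ge0$ so that $2^{-J}$ is at most every positive $c_{ij}$. For $0\le r\le J$, create a copy $(i,r)$ of advertiser $i$. It has value $2^{-r}v_i$ and may occupy the positions $j$ with $c_{ij}\ge2^{-r}$. The sets of copies that can be matched to positions form a transversal matroid. Rounding the rates in an optimal matching down to powers of two shows that the optimum of this matroid is at least $\mathrm{OPT}(v)/2$.

Let $y$ be the output of (9) on this matroid, and set
$$x_i=\sum_{r=0}^J2^{-r-1}y_{i,r}.$$
To see that $x\in P$, draw an independent set $I$ with marginals $y$, and match it to positions. Keep only each advertiser's copy with the least $r$. That copy has click probability at least $\sum_{r:(i,r)\in I}2^{-r-1}$. Taking expectations and using downward closure gives $x\in P$.

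The welfare of $x$ is half that of $y$. The coefficients $2^{-r-1}$ sum to less than one, so stability is inherited. Raising $v_i$ raises all copies of $i$ by a common factor, so $x_i$ is monotone by Theorem 12. ∎

### 6.3 Arbitrary constraints with few slots

**Theorem 14.** *Every environment with $m$ slots has a truthful, $f_\ell$-stable rule with ratio $\Omega(\min\{1,\ell,\sqrt{\ell/m}\})$.*

*Proof.* Let $Q$ be as in Section 3. Let $V(w)=\max_{y\in Q}w\cdot y$, and let $y(w)$ be the lexicographically first maximizer. The argument for (4), with $u=w/V(w)$, shows that $y_i(w)>0$ implies $w_i\ge V(w)/t>0$.

Draw each $w_i$ independently and uniformly from $[v_i,2v_i]$, and let $z(v)=\mathbb E\,y(w)$. This rule is monotone and vanishes where $v_i=0$. It satisfies (2) with $c=1/2$, since $v\cdot y(w)\ge V(w)/2\ge V(v)/2$.

Fix $i$ with $v_i>0$, and condition on the multipliers $w_j/v_j$ for $j\ne i$. Since $y_i(w)$ is a subgradient of $V$ in $w_i$, its conditional mean is $A-B$, where
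$$A=V(2v_i,w_{-i})/v_i,\qquad B=V(v_i,w_{-i})/v_i.$$
Define $A'\ge B'$ from $v'$ using the same multipliers, and let $\rho=\rho(v,v')<\infty$. Then $A'\ge e^{-2\rho}A$ and $B'\le e^{2\rho}B$. If $A>B$, then $y_i(2v_i,w_{-i})>0$, and so $B<A\le2t$. Whether or not $A>B$, we get
$$(A-B)-(A'-B')\le2t(e^{2\rho}-e^{-2\rho}).$$
By symmetry, and by subdividing the segment between $\ln v$ and $\ln v'$, the rule $z$ is $8t$-Lipschitz.

Apply Lemma 9 with $s=m$ and $p=\min\{1,\ell/8,\sqrt{\ell/(8m)}\}$. Since $8p(1+pm)\le2\ell$, the rule $\bar z/2$ is $f_\ell$-stable. Its ratio is $p/8$. ∎

## 7 Total-variation fairness

Let $D(v)$ be the distribution of the displayed slate. Call a rule *$f_\ell$-stable in total variation* if $\frac12\|D(v)-D(v')\|_1\le1-e^{-2\ell\rho(v,v')}$ for all $v,v'$. Neither Theorem 5 nor Theorem 12 extends to this stronger requirement.

**Theorem 15.** *For every $\ell\ge1/k$, there is a partition matroid on at most $k$ advertisers for which every rule that is $f_\ell$-stable in total variation has ratio $O((\ell^2/k)^{1/3})$.*

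*Proof.* Let $q=\lfloor(k/\ell^2)^{1/3}\rfloor\le k$. We may assume that $q\ge2$. Take $s=\lfloor k/q\rfloor$ slots, each with its own $q$ advertisers.

Draw the log-values $\tau_i=\ln v_i$ independently from $[0,2\ln q]$ with density $Ce^{-\tau/2}$. The normalizing constant satisfies $1/2\le C\le1$. So the density is at least $1/(2q)$, and direct integration gives $\mathbb Ev_i\le2q$ and $\Pr[v_i\ge q^2/4]\ge1/q$. In particular,
$$\mathbb E\,\mathrm{OPT}(v)\ge(1-1/e)\,sq^2/4\ge sq^2/8.$$

View the slate probabilities $D_S$ as functions of $\tau$. They are Lipschitz, and hence differentiable almost everywhere. At each point of differentiability, stability gives $\sum_S|\varepsilon\cdot\nabla D_S|\le4\ell$ for every sign vector $\varepsilon$. By Cauchy–Schwarz and Khintchine's inequality,
$$\sum_i|\partial_ix_i|\le\sum_S\sum_{i\in S}|\partial_iD_S|\le\sqrt s\sum_S\|\nabla D_S\|_2\le\sqrt{2s}\;\mathbb E_\varepsilon\sum_S|\varepsilon\cdot\nabla D_S|\le4\ell\sqrt{2s}.$$
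The function $\mathbb E[x_i\mid\tau_i]$ exceeds its mean by at most its total variation. By the lower bound on the density, this variation is at most $2q\,\mathbb E|\partial_ix_i|$. Therefore
$$\mathbb E[v\cdot x]\le2q\sum_i\big(\mathbb Ex_i+2q\,\mathbb E|\partial_ix_i|\big)\le2qs+16q^2\ell\sqrt{2s}.$$
The ratio is $O(1/q+\ell/\sqrt s)=O((\ell^2/k)^{1/3})$. ∎

## 8 Future work

For fixed $\ell$, our two bounds in terms of $k$ differ by a factor of $\log^{3/2}k$. If $k$ may be arbitrarily large compared with $m$, the exponent of $m$ in the loss lies between $1/3$ and $1/2$, and we do not know its value. Our guarantees also assume exact solutions of the concave programs, and we have not studied running time. Finally, it is open whether a polynomial loss can occur when $P$ is defined by polynomially many packing inequalities, or by pairwise conflicts between ads.

## References

1. Z. W. Birnbaum. An inequality for Mill's ratio. *Annals of Mathematical Statistics* 13, 1942.
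2. M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
3. S. Chawla, C. Ilvento and M. Jagadeesan. Multi-category fairness in sponsored search auctions. FAT\* 2020.
4. S. Chawla and M. Jagadeesan. Individual fairness in advertising auctions through inverse proportionality. ITCS 2022. arXiv:2003.13966.
5. S. Chawla, R. Rezvan and N. Sauerberg. Individually-fair auctions for multi-slot sponsored search. FORC 2022. arXiv:2204.04136.
6. S. Dobzinski and S. Dughmi. On the power of randomization in algorithmic mechanism design. FOCS 2009.
7. S. Dughmi, T. Roughgarden and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. STOC 2011.
8. C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. ITCS 2012.
9. C. Dwork and C. Ilvento. Fairness under composition. ITCS 2019.
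10. A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. NeurIPS 2020. arXiv:2010.11450.
11. R. Johari and J. N. Tsitsiklis. Efficiency loss in a network resource allocation game. *Mathematics of Operations Research* 29, 2004.
12. S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? FOCS 2008.
13. F. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications* 8, 1997.
14. S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. FOCS 2023. arXiv:2211.04674.
15. Q. C. Liu, G. Velegkas, Y. Yoshida and F. Zhou. Pointwise Lipschitz continuous graph algorithms. arXiv:2405.08938.
16. K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.
17. K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
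18. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
19. T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.
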